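# A Volume Criterion for the Convergence of Recursive Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necessary and sufficient conditions for convergence of a recursive stochastic algorithm are given in terms of its ordinary differential equation (ODE). The mean field is assumed to be $C^2$, and the gains $\gamma_n$ regular and square summable. The noise must have all moments and a positive definite long-run covariance. It may be discrete, dependent, and influenced by earlier estimates.

Suppose $\gamma_1+\dots+\gamma_n=O(\log n)$, as for $\gamma_n=c/n$ with any $c>0$. Then a point is the limit of the algorithm with positive probability, for some start, if and only if it attracts a set of positive volume under the ODE. If the sum is $o(\log n)$, bounded realizations converge to a given closed set with probability one, for every start, if and only if almost every bounded solution does. Smooth counterexamples show that neither condition on the gains can be weakened.

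AMS Classification: 62L20

Keywords: Stochastic approximation, ODE method, almost global stability, avoidance of traps.

## 1. Introduction

Ljung (1975) attached an ODE to a general recursive algorithm and gave two theorems. The first says that asymptotic stability of the ODE, together with noise and boundedness conditions, is sufficient for convergence. The second says that the linearization at a limit point cannot have an eigenvalue in the open right half plane. The two conditions do not meet, and the purpose of this paper is to find the exact one.

Both sides have since been developed. Convergence with positive probability is known for attainable attractors, see Benaïm (1999). Non-convergence is known for linearly unstable points, for normally repelling sets, and for points from which the drift is directed outwards. See Pemantle (1990), Brandière and Duflo (1996), Benaïm and Faure (2012), Raimond and Tarrès (2023) and Qiu et al. (2026), and Borkar (2003) for an approach through the geometry of the domains of attraction. Degenerate points on the line are treated by Pemantle (1991) and Karatapanis (2018). Each of these results uses a particular local structure of the ODE.

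The criterion proved here is instead the volume of the set of initial values that lead to a given behaviour. This is the notion of attraction of Milnor (1985), and it is what numerical solution of the ODE from random initial values is meant to reveal.

The closest earlier results are the shadowing theorems of Hirsch (1994) and Benaïm (1996, 1999, 2016). Under conditions on the expansion rate or the spectrum of the ODE, they show that an algorithm with rapidly decreasing gains is asymptotic to some solution. That solution could be exceptional, for instance one that ends at a saddle. Here it is shown that any prescribed null set of solutions can be excluded, that no set of positive volume can be excluded, and that the condition needed for the first statement is sharp.

## 2. A Class of Algorithms

The algorithms have the form

$$x_{n+1}=x_n+\gamma_{n+1}Q(x_n,\varphi_{n+1}),\qquad x_n\in R^m, \tag{1}$$

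with observations $\varphi_n$. Throughout, the gains are deterministic, positive and nonincreasing, with

$$\inf_n \gamma_{2n}/\gamma_n>0,\qquad \sum\gamma_n=\infty,\qquad \sum\gamma_n^2<\infty. \tag{2}$$

Put $t_n=\gamma_1+\dots+\gamma_n$ and

$$\kappa=\liminf_{n\to\infty}\frac{\log(1/\gamma_n)}{2t_n}=\liminf_{n\to\infty}\frac{\log n}{2t_n}\in[0,\infty]. \tag{3}$$

The first lower limit is at least the second, since $\gamma_n\le t_n/n$. Conversely, if $\gamma_n\le e^{-2at_n}$ for large $n$, with $a>0$, then $e^{2at_n}$ has bounded increments and is $O(n)$. Hence the two are equal.

Thus $\kappa>0$ means $t_n=O(\log n)$, and $\kappa=\infty$ means $t_n=o(\log n)$. For $\gamma_n=c/n$ one has $\kappa=1/(2c)$.

A *start* $(k,x)$ means that (1) is run from time $k$ with $x_k=x$, the mechanism that generates the observations being in a fixed initial state. The law of the process is assumed to be measurable in $x$, and all sequences are adapted to a filtration $\mathcal F_n$. The associated ODE is

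$$\dot x=f(x), \tag{4}$$

and $\Phi_t(z)$ denotes its solution with initial value $z$. The following conditions are imposed.

**(i)** The function $f$ is twice continuously differentiable.

**(ii)** There are decompositions

$$Q(x_n,\varphi_{n+1})-f(x_n)=M_{n+1}+u_n-u_{n+1}+\gamma_{n+1}^{3/4}g_{n+1},$$

$$E(M_{n+1}M_{n+1}^T\mid\mathcal F_n)-\Gamma(x_n)=M'_{n+1}+u'_n-u'_{n+1}+\gamma_{n+1}^{3/4}g'_{n+1},$$

where $M$ and $M'$ are martingale differences. For all $p$ and $R$, the variables $M_{n+1},u_n,u_{n+1},g_{n+1}$ and their primed versions have bounded $p$th moments on the event $\{|x_i|\le R,\ k\le i\le n\}$. The bounds do not depend on $n$ or on the start.

**(iii)** The matrix $\Gamma(x)$ is positive definite and locally Hölder continuous.

*Example 1.* Let $Q(x_n,\varphi_{n+1})-f(x_n)$ be a martingale difference with conditional covariance $\Gamma(x_n)$, and let its conditional moments be bounded for bounded $x_n$. Then (ii) holds with $M$ as the only nonzero term. The noise may take finitely many values, and $Q$ need not be continuous.

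*Example 2.* Let the observations be generated by

$$\varphi_{n+1}=A(x_n)\varphi_n+B(x_n)e_{n+1}, \tag{5}$$

where the $e_n$ are independent, identically distributed and have all moments. Assume the following for each $R$, on the ball $|x|\le R$:

- $A$ and $B$ are Lipschitz.
- Any product of $l$ values of $A$ has norm at most $C\lambda^l$, with $\lambda<1$.
- $Q$ is locally Lipschitz, with a constant that grows at most polynomially in $\varphi$.

Let $\bar\varphi_n(x)$ be the stationary solution of (5) with $x_n$ frozen at $x$. It is shown in the appendix that (ii) holds with

$$f(x)=EQ(x,\bar\varphi_n(x)),\qquad \Gamma(x)=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{n=1}^N Q(x,\bar\varphi_n(x)),$$

and that $\Gamma$ is locally Hölder. What remains to be checked in an application is (i) and $\Gamma>0$. For dependent observations, the latter differs from the condition on $\operatorname{Var}Q$ in Ljung (1975).

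## 3. Convergence Theorems

Let $L$ be a compact invariant set of (4). Say that $L$ has a *gap at $b$* if there are a continuous invariant splitting $R^m=E(p)\oplus F(p)$, $p\in L$, and constants $C,\eta>0$ such that

$$\|D\Phi_t(p)|_{E(p)}\|\le Ce^{-(b+\eta)t},\qquad \|D\Phi_{-t}(p)|_{F(p)}\|\le Ce^{(b-\eta)t},\qquad t\ge0. \tag{6}$$

Either subspace may be $\{0\}$. Call $L$ *admissible* if it has a gap at some $b$ with $0<b<\kappa$. In the language of Sacker and Sell (1978), the spectrum of $L$ does not cover $(-\kappa,0)$.

Admissibility is automatic in the following cases.

- If $\kappa>0$, every stationary point is admissible, however degenerate. Take $-b$ different from the real parts of the eigenvalues. Floquet exponents give the same conclusion for periodic orbits.
- If $v^TDf(x)v\ge-\ell|v|^2$ on $L$, with $0\le\ell<\kappa$, then $L$ is admissible with $E=\{0\}$.
- In particular, if $\kappa=\infty$, every compact invariant set is admissible.

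Say that the algorithm *follows the solution from $z$* if $\Phi_t(z)$ is defined and bounded for $t\ge0$ and, for some number $s$,

$$x_n-\Phi_{t_n-s}(z)\to0\qquad\text{as } n\to\infty. \tag{7}$$

The algorithm and the solution then have the same cluster points. Volume means Lebesgue measure, and probability spaces are taken to be complete.

**Theorem 1.** *Assume (2) and (i)–(iii), and let $Z\subset R^m$ have volume zero. For every start, the following holds with probability one. If $\{x_n\}$ is bounded and its cluster points lie in an admissible set, then the algorithm follows the solution from some $z\notin Z$.*

**Theorem 2.** *Assume (2) and (i)–(iii). Let $B$ be a Borel set of positive volume. Suppose that the solution from each $z\in B$ is bounded for $t\ge0$ and has its cluster points in an admissible set. Then there are arbitrarily large $k$, each with a set of values $x$ of positive volume, such that the algorithm started at $(k,x)$ has positive probability of following the solution from some $z\in B$.*

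The admissible set may depend on the realization in Theorem 1, and on $z$ in Theorem 2.

When $\kappa>0$, the cluster points of a bounded realization form a compact invariant set with probability one; see the remark after Lemma A.1. This leads to two criteria. For a Borel set $S$, let $W(S)$ be the set of initial values whose solutions converge to a point of $S$.

**Corollary 1.** *Assume (2), (i)–(iii) and $t_n=O(\log n)$. There is a start for which $x_n$ converges to a point of $S$ with positive probability if and only if $W(S)$ has positive volume.*

*Proof.* Limits of solutions, and almost surely limits of realizations, are stationary points and hence admissible. Apply Theorem 1 with $Z=W(S)$, or Theorem 2 with $B=W(S)$. ∎

**Corollary 2.** *Assume (2) and (i)–(iii). Suppose that $t_n=o(\log n)$, or more generally that $\kappa>0$ and all compact invariant sets are admissible. For a closed set $S$ the following are equivalent.*

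*(a) For every start, $\operatorname{dist}(x_n,S)\to0$ almost surely on the event that $\{x_n\}$ is bounded.*

*(b) The bounded solutions of (4) that do not tend to $S$ have their initial values in a set of volume zero.*

*Proof.* Use the set of initial values in (b) as $Z$ or as $B$. ∎

The next theorem shows that the interval $(0,\kappa)$ in the definition of admissibility cannot be lengthened.

**Theorem 3.** *Let the gains satisfy (2), with $\kappa<\infty$. There is a $C^\infty$ vector field $f$ on $R^4$ with the following properties.*

*(a) Every solution that starts outside a certain hyperplane converges to an exponentially stable point $x^*$.*

*(b) The segment $L=\{0\}\times[0,\kappa]\times\{0\}\times\{0\}$ consists of stationary points, does not contain $x^*$, and has a gap at every $b>\kappa$.*

*(c) Let $e_n$ be independent $N(0,I)$ vectors. For every start, the algorithm $x_{n+1}=x_n+\gamma_{n+1}(f(x_n)+e_{n+1})$ satisfies $\operatorname{dist}(x_n,L)\to0$ with positive probability.*

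For $\kappa=0$ the segment is a single point, so the following is immediate.

**Corollary 3.** *Fix gains satisfying (2). The criterion of Corollary 1 is valid for all algorithms satisfying (i)–(iii) if and only if $t_n=O(\log n)$. The equivalence in Corollary 2 is valid for all such algorithms if and only if $t_n=o(\log n)$.*

The three theorems are proved in the appendix. The idea is that the disturbances at ODE time $t$ are at most of roughly the size $e^{-\kappa t}$. Along $F$ they can be exchanged for a small change of initial value, and along $E$ they die out. The main work is to show that this exchange distorts volume by a bounded factor, although the law of each $x_n$ may be discrete. In Theorem 3 one contraction rate wanders over the whole interval $[0,\kappa]$, so that neither mechanism is available.

## 4. Applications

In this section (i)–(iii) are assumed.

*Possible limit points.* Let $\gamma_n=c/n$ with any $c>0$. By Corollary 1, the possible limits depend neither on $c$ nor on the distribution of the noise. Lyapunov stability is neither necessary nor sufficient. The origin is a possible limit for $\dot x=x^2$, and it is not a possible limit for a centre in the plane.

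For additive independent nondegenerate Gaussian noise, $x_k$ has an everywhere positive density and $\{x_n\}$ is Markov. Theorem 2 then shows that "there is a start" can be replaced by "for every start".

*Degenerate saddles.* Suppose that $\operatorname{div}f\ge0$ in a neighbourhood of $x^*$. Then $W(\{x^*\})$ has volume zero. Otherwise, by Egorov's theorem, a compact set of positive volume would stay in that neighbourhood and shrink uniformly to $x^*$, contrary to Liouville's formula.

As an example, take a stochastic gradient algorithm, $f=-\nabla P$, with

$$P(x)=\operatorname{Re}(x_1+ix_2)^l+x_3^2+\dots+x_m^2,\qquad l\ge3.$$

The Hessian at the origin is positive semidefinite, so linearization gives no information. The argument above applies to the first two coordinates. Hence, for gains $c/n$, convergence to the origin has probability zero.

*Random limits.* Suppose that the stationary points form a continuum and $t_n=O(\log n)$. On the event that $x_n$ converges, the law of the limit is absolutely continuous with respect to the image of volume under $z\mapsto\lim_{t\to\infty}\Phi_t(z)$. This is one half of Corollary 1.

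*Density functions in place of Lyapunov functions.* Let $f(0)=0$. Suppose that $\rho\ge0$ is $C^1$ outside the origin, that $\rho f/|x|$ is integrable on $|x|\ge1$, and that $\operatorname{div}(\rho f)>0$ almost everywhere. Rantzer (2001) proved that almost every solution then tends to zero. By Corollary 2, bounded realizations of (1) tend to zero with probability one if $t_n=o(\log n)$. The same holds for $\gamma_n=c/n$ if $v^TDf(x)v\ge-\ell|v|^2$ everywhere and $c\ell<1/2$. Nothing needs to be known about the exceptional solutions.

## 5. Conclusions

For nondegenerate noise and gains $c/n$, the volume of the domain of attraction decides which points can be limits of the algorithm. For slightly smaller gains, volume also decides whether bounded realizations converge with probability one. Beyond the two thresholds, an ODE that converges from almost every initial value can give the wrong prediction.

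Boundedness remains a separate question. Singular covariance $\Gamma$ is not covered, and neither is noise with growing variance, as in the Kiefer–Wolfowitz procedure.

## Appendix

### Preliminary lemmas

For Theorems 1 and 2 we may assume $\kappa>0$. Then $n\gamma_n\le t_n=O(\log n)$.

Fix an integer $R\ge4$. Modify $f$ and $\Gamma$ outside the ball $|x|\le R$ so that $f$ has compact support and $\Gamma$ is bounded, uniformly positive definite and Hölder with exponent $\theta\in(0,1]$. Constants $C$ may change from line to line and do not depend on the start.

Divide time into blocks by $n_0=3$ and $n_{j+1}=n_j+N_j$, where $N_j=\lceil n_j/\log^2n_j\rceil$. There are $O(l^2)$ blocks between $2^l$ and $2^{l+1}$. Hence every negative power of $n_j$ is summable over $j$. Put

$$X_j=x_{n_j},\qquad T_j=t_{n_j},\qquad h_j=T_{j+1}-T_j,\qquad \sigma_j^2=\sum_{n_j<i\le n_{j+1}}\gamma_i^2 .$$

Then $h_j\to0$, and by (2), for large $j$,

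$$\sigma_j^2\asymp N_j\gamma_{n_j}^2,\qquad \sigma_{j+1}\asymp\sigma_j,\qquad \sigma_j^2\le\min(\gamma_{n_j},\,C/n_j). \tag{A.1}$$

Let $\Omega_j^0$ be the event that $|x_i|\le R$ for $k\le i\le n_j$ and $|X_j|\le R-1$. Put

$$Z_j=\frac{X_{j+1}-\Phi_{h_j}(X_j)}{\sigma_j},\qquad a=\frac\theta6,\qquad \nu=\frac a{m+7},$$

and fix $\varepsilon$ with $0<\varepsilon<\nu/(8m)$.

**Lemma A.1.** *There are matrix functions $C_j(x)$ that are bounded, positive definite and $\theta$-Hölder, all uniformly in $j$ and $x$, and events $\Omega_j\subset\Omega_j^0$ in $\mathcal F_{n_{j+1}}$, such that for large $j$ with $n_j\ge k$:*

*(a) $P(\Omega_j^0\setminus\Omega_j)\le C/n_j$.*

*(b) On $\Omega_j$, $|x_i|\le R$ and $|x_i-\Phi_{t_i-T_j}(X_j)|\le\sigma_jn_j^\varepsilon$ for $n_j\le i\le n_{j+1}$.*

*(c) If $\psi\ge0$ is smooth and bounded, with derivatives of orders one to three bounded by $K$, then*

$$E\big(\psi(Z_j)1_{\Omega_j}\mid\mathcal F_{n_j}\big)\le\int\psi\,dN(0,C_j(X_j))+CKn_j^{-a}.$$

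*Proof.* Write $n,N,\sigma,\gamma$ for $n_j,N_j,\sigma_j,\gamma_{n_j}$. Work on $\Omega_j^0$. Sums run over $n_j\le i<n_{j+1}$, and the noise terms are set to zero once $x_i$ has left the ball of radius $R$. The symbol $O_*(r)$ denotes a variable whose $L^p$ norm is $O(r)$ for every $p$.

Put $y_i=\Phi_{t_i-T_j}(X_j)$ and $D_i=D\Phi_{T_{j+1}-t_i}(y_i)$. These are $\mathcal F_n$-measurable. The $D_i$ and their inverses are bounded, and $\|D_{i+1}-D_i\|\le C\gamma_{i+1}$. The function defined by

$$C_j(X_j)=\sigma^{-2}\sum\gamma_{i+1}^2D_{i+1}\Gamma(y_i)D_{i+1}^T$$

has the stated properties.

Let $d_i=x_i-y_i$ and $\xi_i=Q(x_i,\varphi_{i+1})-f(x_i)$. The second derivatives of $\Phi_t$ are $O(t)$ for small $t$, so

$$d_{i+1}=D\Phi_{\gamma_{i+1}}(y_i)\,d_i+\gamma_{i+1}\xi_i+O(\gamma_{i+1}|d_i|^2+\gamma_{i+1}^2). \tag{A.2}$$

Consider the largest partial sum of $\gamma_{i+1}\xi_i$, or of $\gamma_{i+1}D_{i+1}\xi_i$, and split it according to (ii).

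- The martingale part is $O_*(\sigma)$ by Burkholder's inequality.
- Since all moments are bounded, $\max|u_i|=O_*(n^{1/10})$. Summation by parts shows that the $u$ terms contribute $O_*(\gamma n^{1/10})$.
- The $g$ terms contribute $O_*(N\gamma^{7/4})$.

The last two contributions are $O_*(\sigma n^{-1/5})$. Since $f$ is Lipschitz, Gronwall's inequality gives $\max|d_i|=O_*(\sigma)$, up to and including the index of exit from the ball. For large $j$, no exit occurs if this maximum is at most $\sigma n^\varepsilon$.

Multiply (A.2) by $D_{i+1}$, use $D_{i+1}D\Phi_{\gamma_{i+1}}(y_i)=D_i$, and sum. With $\Delta_i=\sigma^{-1}\gamma_{i+1}D_{i+1}M_{i+1}$, this gives the first of the following estimates, which hold on the event of no exit:

$$\begin{aligned}
Z_j-\sum\Delta_i&=O_*(n^{-1/5}),\\
\sum E(\Delta_i\Delta_i^T\mid\mathcal F_i)-C_j(X_j)&=O_*(n^{-\theta/5}),\\
\sum E(|\Delta_i|^3\mid\mathcal F_i)&=O_*(N^{-1/2}).
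\end{aligned} \tag{A.3}$$

For the second estimate, the weights have size and total variation $O(1/N)$. The second line of (ii) and the Hölder property of $\Gamma$ therefore give an error $O_*(N^{-1/2}+n^{1/10}/N+\gamma^{3/4}+\sigma^\theta)$. The third estimate follows from the moment bounds.

Let $\Omega_j$ be the part of $\Omega_j^0$ where $\max|d_i|\le\sigma n^\varepsilon$ and the three left sides of (A.3) have norm at most $n^{-a}$. Markov's inequality gives (a), and (b) holds by construction.

Part (c) uses Lindeberg's method. Put $C^+=C_j(X_j)+n^{-a}I$. For $0\le V\le C^+$, define

$$U(w,V)=\int\psi(w+z)\,N(0,C^+-V)(dz)\ \ge0 .$$

Let $w_i$ and $V_i$ be the partial sums of the $\Delta_i$ and of their conditional covariances. Stop just before any step that would violate $V_i\le C^+$ or bring the sum of conditional third moments above $n^{-a}$. This rule is predictable, and it never intervenes on $\Omega_j$.

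The value $U(w_i,V_i)$ is the average of $U(w_i+z,V_{i+1})$ over a centred Gaussian $z$ with the conditional covariance of $\Delta_i$. By Taylor's formula, one step therefore changes the conditional mean of $U$ by at most $CK\,E(|\Delta_i|^3\mid\mathcal F_i)$. The final value of $U$ thus has conditional mean at most

$$U(0,0)+CKn^{-a}\le\int\psi\,dN(0,C_j(X_j))+CKn^{-a}.$$

On $\Omega_j$ the final $V$ satisfies $0\le C^+-V\le2n^{-a}I$, so the final value of $U$ is at least $\psi(Z_j)-CKn^{-a}$. Elsewhere it is nonnegative. This proves (c). ∎

*Remark.* By the Borel–Cantelli lemma, almost every realization bounded by $R-1$ belongs to $\Omega_j$ for all large $j$. Since $\sum\sigma_jn_j^\varepsilon<\infty$, part (b) shows that $x_i-\Phi_{t_i-t_n}(x_n)\to0$ as $n\to\infty$, uniformly for $0\le t_i-t_n\le T$, for each $T$. The cluster set of a bounded sequence with this property is compact and invariant (Benaïm 1999, Theorem 5.7).

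The algorithm will now be compared with a sequence of independent smooth random maps.

Let $S_j(x)$ be a mollification of $C_j(x)^{1/2}$ at scale $n_j^{-1/4}$. Then $\|S_j-C_j^{1/2}\|\le Cn_j^{-\theta/4}$ and $\|DS_j\|\le Cn_j^{1/4}$. Let $\omega_j$ be independent vectors with densities

$$c_j^{-1}\Big((2\pi)^{-m/2}e^{-|w|^2/2}+n_j^{-\nu/2}\Big),\qquad |w|\le n_j^{2\varepsilon}.$$

By the choice of $\varepsilon$, the normalizing constants satisfy $c_j\le1+n_j^{-\nu/4}$ for large $j$. The *reference process* is

$$y_{j+1}=H_j(y_j),\qquad H_j(y)=\Phi_{h_j}(y)+\sigma_jS_j(y)\omega_j,\qquad j\ge J,$$

with $y_J$ independent of the $\omega_j$. For large $j$ and every value of $\omega_j$,

$$\sup|H_j-\Phi_{h_j}|\le C\sigma_jn_j^{2\varepsilon},\qquad \sup\|DH_j-D\Phi_{h_j}\|\le n_j^{-1/5}. \tag{A.4}$$

At time $j$, partition $R^m$ into cubes of side $\sigma_jn_j^{-\nu}$. The *code* of a sequence $(y_j)_{j\ge J}$ is the list of cubes that contain its terms. The list ends after the first cube that is not contained in the ball $|x|\le R-1$, and is infinite if there is no such cube.

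Let $\Omega^{(J)}$ be the event that $\Omega_j$ occurs at every $j\ge J$ for which the code of $(X_j)_{j\ge J}$ has an entry at time $j+1$.

**Lemma A.2.** *Let $J$ be large, and let $y_J$ and $X_J$ give the same probability to each cube. For every universally measurable set $\mathcal A$ of codes,*

$$P\big(\operatorname{code}(X)\in\mathcal A,\ \Omega^{(J)}\big)\le K_J\,P\big(\operatorname{code}(y)\in\mathcal A\big),$$

*where $K_J=\prod_{j\ge J}(1+n_j^{-\nu/4})$ is finite and tends to $1$ as $J\to\infty$.*

*Proof.* Write $n=n_j$. Let $q$ be the cube containing $X_j$, and let $q'$ be a cube at time $j+1$. We claim that

$$P(X_{j+1}\in q',\ \Omega_j\mid\mathcal F_n)\le c_j\inf_{y\in q}P(H_j(y)\in q'). \tag{A.5}$$

Use the coordinate $z=(x-\Phi_{h_j}(X_j))/\sigma_j$, in which $q'$ is a cube $\hat q$ of side comparable to $n^{-\nu}$. By Lemma A.1(b), we may assume that $\hat q$ meets the ball $|z|\le n^\varepsilon$. Let $p$ be the density of $N(0,C_j(X_j))$.

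Apply Lemma A.1(c) to a function $0\le\psi\le1$ that equals one on $\hat q$ and vanishes outside its $n^{-2\nu}$-neighbourhood. One can take $K\le Cn^{6\nu}$. Since $6\nu-a=-(m+1)\nu$, the left side of (A.5) is at most

$$\int_{\hat q}\big(p(z)+Cn^{-\nu}\big)\,dz .$$

For $y\in q$, the point $\Phi_{h_j}(y)$ has coordinate $O(n^{-\nu})$, and $S_j(y)=C_j(X_j)^{1/2}+O(n^{-\nu})$. The truncation $|\omega_j|\le n^{2\varepsilon}$ does not affect $\hat q$. So on $\hat q$ the density of $H_j(y)$, multiplied by $c_j$, is at least

$$p(z)-Cn^{-\nu}+C^{-1}n^{-\nu/2}.$$

This proves (A.5) for large $j$.

Successive conditioning gives the lemma when $\mathcal A$ is specified by a finite initial segment of the code. Every open set of codes is a countable disjoint union of such sets. Outer regularity gives the general case. ∎

The third lemma is deterministic. It combines Perron's fixed point method with the distortion argument of Anosov (1967) for absolute continuity.

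Given numbers $\tau_i$, put $s_i=\tau_0+\dots+\tau_{i-1}$. Call a sequence of $C^1$ maps $G_i$ *$\rho$-close* if

$$\sum_{i\ge0}\Big(e^{bs_{i+1}}\sup|G_i-\Phi_{\tau_i}|+\sup\|DG_i-D\Phi_{\tau_i}\|\Big)\le\rho. \tag{A.6}$$

Write $G^i=G_{i-1}\circ\dots\circ G_0$.

**Lemma A.3.** *Let $L$ have a gap at $b>0$. There is $\tau\ge1$ such that, for every sufficiently small $\delta>0$, there are $\rho,C>0$ with the following property. Let $\tau_i\in[\tau,\tau+1]$, and let $(G_i)$ and $(\tilde G_i)$ be $\rho$-close. Put*

$$Y=\{y:\ \operatorname{dist}(G^iy,L)\le\delta\ \text{ for all } i\ge0\}.$$

*Then there is a Borel map $h:Y\to R^m$ such that, for all $i$ and all Borel sets $O$,*

$$|\tilde G^ih(y)-G^iy|\le\delta e^{-bs_i},\qquad \operatorname{vol}h^{-1}(O)\le C\operatorname{vol}O.$$

*Proof.* By (6), choose $\tau$ so that, for $t\ge\tau$, the map $e^{bt}D\Phi_t$ contracts $E$ and expands $F$ by a factor of at least 8.

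Take a finite $\delta$-net in $L$. For $y\in Y$, let $y_i=G^iy$, and let $p_i$ be the first net point within $2\delta$ of $y_i$. At time $i$, split vectors along $E(p_i)\oplus F(p_i)$ and use the norm $\max(|v^E|,|v^F|)$. These norms are uniformly equivalent to the Euclidean one.

Let $A_i$ be the block diagonal part of $e^{b\tau_i}D\Phi_{\tau_i}(p_i)$ with respect to the splittings at times $i$ and $i+1$. For $\rho\le\delta$ we have $|\Phi_{\tau_i}(p_i)-p_{i+1}|=O(\delta)$. By uniform continuity, for small $\delta$ the block $A_i^F$ is invertible and

$$\|A_i^E\|\le\tfrac14,\qquad \|(A_i^F)^{-1}\|\le\tfrac14,\qquad \|e^{b\tau_i}DG_i(x)-A_i\|\le\tfrac1{10}\quad\text{if } |x-y_i|\le\delta. \tag{A.7}$$

The last bound holds for $\tilde G_i$ as well.

*Construction of $h$.* The sequence $z_i=y_i+e^{-bs_i}v_i$ is an orbit of $\tilde G$ exactly when $v_{i+1}=A_iv_i+R_i(v_i)$, where

$$R_i(v)=e^{bs_{i+1}}\big[\tilde G_i(y_i+e^{-bs_i}v)-G_i(y_i)\big]-A_iv .$$

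Here $R_i(0)=O(\rho)$, and $R_i$ has Lipschitz constant at most $1/10$ on $|v|\le\delta$. For $N\le\infty$, consider the equations

$$v_0^E=0,\qquad v_{i+1}^E=A_i^Ev_i^E+R_i(v_i)^E,\qquad v_i^F=(A_i^F)^{-1}\big(v_{i+1}^F-R_i(v_i)^F\big),\qquad i<N,$$

together with $v_N^F=0$ if $N$ is finite.

For $\rho$ small compared with $\delta$, the right sides define a $\frac12$-contraction of the ball of radius $\delta/4$ in the supremum norm. Let $h_N(y)=y+v_0$ for its fixed point, and put $h=h_\infty$. These maps are Borel, and $|z_i-y_i|\le\frac\delta2e^{-bs_i}$. Any coordinatewise limit of fixed points as $N\to\infty$ solves the equations for $N=\infty$. By uniqueness, $h_N\to h$ pointwise.

Fix a finite $N$, and restrict attention to those $y$ for which $p_0$ and $p_N$ have given values. If $F(p_0)=\{0\}$, then $h_N$ is the identity. Otherwise restrict further to an affine plane $\Pi$ parallel to $F(p_0)$, and note that $h_N(y)\in\Pi$. Define $C^1$ maps from $\Pi$ to $F(p_N)$ by

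$$\alpha(y)=(G^Ny)^F,\qquad \tilde\alpha(z)=(\tilde G^Nz)^F .$$

Then $\alpha=\tilde\alpha\circ h_N$ on the set considered.

*Injectivity.* Suppose $h_N(y)=h_N(y')$. Then $|y_i-y_i'|\le\delta$ for $i\le N$. The differences $y_i-y'_i$ evolve by averages of the derivatives in (A.7). Such matrices map the cone $\{v\ne0:|v^E|\le|v^F|\}$ into itself. If $y\ne y'$, then $y-y'\in F(p_0)$ lies in this cone, and so $\alpha(y)\ne\alpha(y')$. This is a contradiction.

*Distortion.* Put $B_i=e^{b\tau_i}DG_i(y_i)$ and $\tilde B_i=e^{b\tau_i}D\tilde G_i(z_i)$. By (A.6), condition (i) and the decay of $z_i-y_i$, we have $\sum\|B_i-\tilde B_i\|\le C$.

The image of $F(p_0)$ under $B_{i-1}\cdots B_0$ is the graph of a map $\Theta_i:F(p_i)\to E(p_i)$ of norm at most one. It satisfies $\Theta_0=0$ and

$$\Theta_{i+1}=(B_i^{EF}+B_i^{EE}\Theta_i)(B_i^{FF}+B_i^{FE}\Theta_i)^{-1}.$$

By (A.7), this transformation is a $\frac12$-contraction of the unit ball. Defining $\tilde\Theta_i$ in the same way, we get

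$$\|\Theta_{i+1}-\tilde\Theta_{i+1}\|\le\tfrac12\|\Theta_i-\tilde\Theta_i\|+C\|B_i-\tilde B_i\|,$$

and hence $\sum\|\Theta_i-\tilde\Theta_i\|\le C$. The Jacobian of $\alpha$ is

$$J\alpha(y)=\prod_{i<N}\big|\det\big(e^{-b\tau_i}(B_i^{FF}+B_i^{FE}\Theta_i)\big)\big|,$$

and similarly for $\tilde\alpha$. The matrices in this product and their inverses are uniformly bounded. Therefore $0<J\tilde\alpha(h_N(y))\le C\,J\alpha(y)$, with $C$ independent of $N$.

*Volume.* Let $Y'$ consist of the points under consideration with $h_N(y)\in O$. The area formula and injectivity give

$$\operatorname{vol}_\Pi Y'=\int\sum_{y\in Y',\ \alpha(y)=w}\frac{dw}{J\alpha(y)}\le C\int\sum_{\substack{z\in O\cap\Pi,\ \tilde\alpha(z)=w\\ J\tilde\alpha(z)>0}}\frac{dw}{J\tilde\alpha(z)}\le C\operatorname{vol}_\Pi(O\cap\Pi).$$

Integrate over the planes and sum over the finitely many pairs $(p_0,p_N)$. This gives $\operatorname{vol}h_N^{-1}(O)\le C\operatorname{vol}O$. For open $O$, Fatou's lemma passes the bound to $h$. Outer regularity extends it to all Borel sets. ∎

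### Proof of Theorem 1

Fix $R$. For each admissible $L$ in the ball $|x|\le R-3$, choose a gap $b\in(0,\kappa)$ and take $\tau,\delta,\rho$ from Lemma A.3. Make $\delta$ so small that solutions starting within $2\delta$ of $L$ stay within $1/2$ of $L$ for time $\tau+1$.

The compact subsets of the ball form a separable space in the Hausdorff metric. By Lindelöf's theorem, countably many sets $L$ can be selected so that each admissible set in the ball lies in the open $\delta(L)/2$-neighbourhood of one of them. It therefore suffices to treat one $R$ and one $L$, on the event

$$\sup|x_n|\le R-3,\qquad \operatorname{dist}(x_n,L)\le\delta/2\ \text{ for all large } n. \tag{A.8}$$

Take $b<b'<\kappa$. By (3) and (A.1), $e^{bT_j}\sigma_j\le\gamma_{n_j}^{(1-b/b')/2}$ for large $j$. This is bounded by a negative power of $n_j$. Hence $\varepsilon$ can be chosen so that

$$\sum_j e^{bT_j}\sigma_jn_j^{2\varepsilon}<\infty. \tag{A.9}$$

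Group the blocks $j\ge J$ into consecutive stretches of ODE length $\tau_i\in[\tau,\tau+1]$. Let $G_i$ be the composition of the maps $H_j$ in stretch $i$. By (A.4), the chain rule and Gronwall's inequality,

$$\sup|G_i-\Phi_{\tau_i}|\le C\sum\sigma_jn_j^{2\varepsilon},\qquad \sup\|DG_i-D\Phi_{\tau_i}\|\le C\sum n_j^{-1/5},$$

with sums over that stretch. By (A.9), for large $J$ the sequence $(G_i)$ is $\rho$-close for every value of $\omega=(\omega_j)$.

Enlarge $Z$ to a Borel null set. Let $\mathcal A$ be the set of infinite codes $(q_j)_{j\ge J}$ with two properties:

- All cubes lie in the closed $\delta$-neighbourhood of $L$.
- There is no $z\notin Z$ whose solution stays in $|x|\le R-2$ and satisfies $\operatorname{dist}(\Phi_{T_j-T_J}(z),q_j)\to0$.

This set is coanalytic, and hence universally measurable.

Choose the cube of $y_J$ with the law of the cube of $X_J$, and let $y_J$ be uniform within its cube. Then $y_J$ has a density. For fixed $\omega$, apply Lemma A.3 with $\tilde G_i=\Phi_{\tau_i}$.

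If $\operatorname{code}(y)\in\mathcal A$, then $y_J\in Y$. The solution from $h(y_J)$ stays within $1/2$ of $L$ and is asymptotic to $(y_j)$, so $h(y_J)\in Z$. But $h^{-1}(Z)$ has volume zero. Fubini's theorem gives $P(\operatorname{code}(y)\in\mathcal A)=0$, and Lemma A.2 then gives

$$P\big(\operatorname{code}(X)\in\mathcal A,\ \Omega^{(J)}\big)=0\qquad\text{for all large } J.$$

For almost every realization in (A.8) and all sufficiently large $J$, the event $\Omega^{(J)}$ occurs, and the code is infinite and has the first property. So the second property fails, for some $z\notin Z$. Lemma A.1(b) extends the convergence from the indices $n_j$ to all indices, which is (7) with $s=T_J$. The solution stays in the region where $f$ was not modified. ∎

### Proof of Theorem 2

Use the same countable family of pairs $(R,L)$. There are such a pair, an integer $s_*$ and a compact set $B'\subset B$ of positive volume such that

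$$\operatorname{dist}(\Phi_t(z),L)\le\delta\qquad\text{for } z\in B',\ t\ge s_*,$$

where $\Phi$ is the original flow. The set $Y'=\Phi_{s_*}(B')$ is compact and has positive volume. The modification of $f$ does not affect solutions from $Y'$.

Start the algorithm at time $n_J$. Let both $X_J$ and $y_J$ be uniform on the ball $|x|\le R-2$. Let $\mathcal A$ be the analytic set of infinite codes such that $\operatorname{dist}(\Phi_{T_j-T_J}(z),q_j)\to0$ for some $z\in Y'$.

Apply Lemma A.3 with the roles reversed: $G_i=\Phi_{\tau_i}$, and $\tilde G_i$ is the composition of the $H_j$ in stretch $i$. Then $Y'\subset Y$. For large $J$ and every $\omega$, reference orbits from $h(Y')$ stay within distance one of $L$ and have their codes in $\mathcal A$. Any measurable set containing $h(Y')$ has volume at least $\operatorname{vol}(Y')/C$. Thus

$$P(\operatorname{code}(y)\in\mathcal A)\ge c_0>0,$$

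with $c_0$ independent of $J$.

Considering the first block in which $\Omega_j$ fails, Lemma A.1 gives $P(\Omega^{(J)})\ge1-C\sum_{j\ge J}1/n_j$. Lemma A.2, applied to the complement of $\mathcal A$, gives

$$P\big(\operatorname{code}(X)\in\mathcal A,\ \Omega^{(J)}\big)\ge P(\Omega^{(J)})-K_J(1-c_0).$$

The right side tends to $c_0$. On the event on the left, the algorithm follows the solution from a point of $B'$. Conditioning on $X_J$ completes the proof. ∎

### Proof of Theorem 3

The construction draws on two classical effects. Alternating long periods of contraction and expansion can make a stable equation sensitive to perturbations (Perron 1930). Noise shortens the delay in a slow passage through a bifurcation (Berglund and Gentz 2002). The notation of the preceding proofs is no longer in force.

The coordinates $(s,v,w,z)$ act as a clock, a rate, an amplifier and an exit variable. At each stage, $w$ is contracted and then expanded by slightly less. The ODE leaves $w$ small, and this opens the exit. In the algorithm the amplified noise keeps the exit closed.

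*Step 1. The vector field.* Put $\eta_n=\sum_{i>n}\gamma_ie_i$. By (2), $\eta_n\to0$ almost surely. Fix a large $k_0$ and put $D_{k_0-1}=1$. By (3), indices $n_k$, $k\ge k_0$, can be chosen so that, with $D_k=k^2t_{n_k}$,

$$\gamma_{n_k}\ge e^{-2(\kappa+1/k)t_{n_k}},\qquad D_k\ge e^{k^2}D_{k-1}, \tag{A.10}$$

and so that, with probability at least $1-2^{-k}$,

$$\gamma_n+|\eta_n|\le e^{-5k}\qquad\text{whenever } t_n\ge D_k/2. \tag{A.11}$$

In the following definitions, the intervals between prescribed values are filled with rescaled copies of one smooth monotone step.

Let $\beta(r)=1/D_k$ on $[k,\,k+1-e^{-k-1}]$, and let $\beta$ be constant for $r\le k_0$. Then $\beta$ is positive and nonincreasing. As $r\to\infty$, it and all its derivatives are $O(e^{-Nr})$ for every $N$.

Write $r=k+\rho$ with $0\le\rho\le1$. Put $\epsilon=1/k$ and $\mu_k=2(\kappa+2\epsilon)\epsilon^2$, and define

$$V(r)=\begin{cases}\kappa+4\epsilon,&\epsilon^4\le\rho\le\epsilon^2-2\epsilon^4,\\ -\mu_k,&\epsilon^2-\epsilon^4\le\rho\le\frac12+2\epsilon^2,\\ 0,&\rho=0\ \text{ or }\ \frac12+3\epsilon^2\le\rho\le1.\end{cases}$$

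Let $0\le\psi\le1$ be smooth, equal to one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. Put

$$q(r,w)=k^3\,\psi\big(k^2(\rho-\tfrac12)\big)\,\psi(2k^3w).$$

For $r\le k_0$ let $V=q=0$. With $r=-\log|s|$, define a vector field $f_0$ by

$$\begin{aligned}
\dot s&=-\beta(r)s, &\qquad \dot v&=\beta(r)\big(V'(r)+V(r)-v\big),\\
\dot w&=-vw-w^3, &\qquad \dot z&=\beta(r)\big(q(r,w)-z\psi(z)\big).
\end{aligned}$$

All derivatives of $V$ and $q$ grow at most polynomially in $r$. The terms containing $\beta$ therefore extend smoothly by zero to $s=0$, with all derivatives vanishing there.

Let $0\le\chi\le1$ be smooth, with $\chi(z)=1$ for $z\le1$, $\chi(z)<1$ for $z>1$, and $\chi(z)=0$ for $z\ge2$. Put

$$x^*=(0,0,0,3),\qquad f(x)=\chi(z)f_0(x)+(1-\chi(z))(x^*-x).$$

The points of $L$ are stationary, with Jacobian $\operatorname{diag}(0,0,-v,0)$. Taking $E=\{0\}$ proves (b).

*Step 2. The ODE.* Solutions exist for all $t\ge0$, since $s$, $v$ and $w$ remain bounded and $\beta q$ is bounded. A solution that enters $z>1$ reaches $z\ge2$ in finite time and then tends to $x^*$.

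Suppose that $s(0)\ne0$ and that $z\le1$ forever. Then $\dot r=\beta(r)$, $r\to\infty$ and $v-V(r)=O(e^{-r})$. The level $r=k$ is reached at a time $O(e^{-k}D_k)$. For $\rho\ge1/3$,

$$\int_k^{k+\rho}V\,dr\ge(\kappa+4\epsilon)(\epsilon^2-3\epsilon^4)-\mu_k\big(\tfrac12+3\epsilon^2\big)=2\epsilon^3-O(\epsilon^4).$$

Hence $\int_0^tv\,dt\ge\epsilon^3D_k$ whenever $|\rho-\frac12|\le\epsilon^2$ and $k$ is large. Since $|w(t)|\le|w(0)|\exp(-\int_0^tv\,dt)$, we have $|w|\le\epsilon^3/4$ at these times.

Consequently $dz/dr\ge k^3-1$ on an $r$-interval of length $k^{-2}$, so $z$ increases there by at least $k-1$. Also $z\ge\min(z(0),0)$ at all times. For large $k$ this contradicts $z\le1$. This proves (a), with the hyperplane $s=0$.

*Step 3. The clock and the rate in the algorithm.* Let $p_k$ be the first index with $t_{p_k}\ge3D_k/4$. Take $K$ large. Since the noise is Gaussian, with positive probability $x_{p_K}$ is within $e^{-5K}$ of $(e^{-K-3/4},0,0,0)$. Condition on such a value.

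From time $p_K$ on, run the algorithm with $f_0$ in place of $f$. It will turn out that $z_n<1$ throughout on a suitable event, so that the two algorithms coincide there. Constants below do not depend on $k$ or $K$.

Assume (A.11) for $k\ge K$ and $n\ge p_K$. In this step it is used only for the first two noise coordinates. Put $\tilde x_n=x_n+\eta_n$, so that

$$\tilde x_{n+1}=\tilde x_n+\gamma_{n+1}f_0(x_n).$$

Write $r_n=-\log s_n$ and $\tilde r_n=-\log\tilde s_n$.

Suppose that $|\tilde r_{p_k}-k-\frac34|\le\frac18$, which is true for $k=K$. Let $\bar s(t)=e^{-\bar r(t)}$ be the solution of the clock equation through $\tilde s_{p_k}$ at time $t_{p_k}$.

The function $s\beta(-\log|s|)$ is nondecreasing in $s$. So the increment of $\tilde s_n-\bar s(t_n)$ is directed towards zero whenever this difference exceeds $|\eta_n|+\gamma_{n+1}$ in modulus. Each increment is $O(\gamma_{n+1})$. The difference therefore stays $O(e^{-5k})$. It follows that $s_n,\tilde s_n>0$ and

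$$r_n,\ \tilde r_n=\bar r(t_n)+O(e^{-4k}),\qquad p_k\le n\le p_{k+1}. \tag{A.12}$$

The function $\bar r$ reaches $k+1$ at a time $O(e^{-k}D_{k+1})$ and then moves with speed $1/D_{k+1}$. The supposition thus holds for $k+1$. By induction, for all $k>K$,

$$r_n=k+t_n/D_k+O(e^{-k})\qquad\text{if }\ \epsilon^2/2\le t_n/D_k\le3/4. \tag{A.13}$$

Put $\lambda_n=\gamma_{n+1}\beta(r_n)$ and $d_n=\tilde v_n-V(\tilde r_n)$. For $p_k\le n<p_{k+1}$, Taylor's formula gives

$$\tilde r_{n+1}-\tilde r_n=\lambda_n\big(1+O(e^{-4k})\big),\qquad d_{n+1}=(1-\lambda_n)d_n+\lambda_nO(e^{-3k}). \tag{A.14}$$

Induction on $n$ gives $|d_n|\le e^{-\tilde r_n/4}$. Hence

$$v_n=V(r_n)+O(e^{-r_n/4}). \tag{A.15}$$

*Step 4. The amplifier.* Recall that $t_{n_k}=\epsilon^2D_k$. By (A.13) and (A.15),

$$v_n=-\mu_k+O(e^{-k/4})\qquad\text{if }\ t_{n_k}-1\le t_n\le\big(\tfrac12+\tfrac32\epsilon^2\big)D_k. \tag{A.16}$$

In this range, the map $w\mapsto w-\gamma_{n+1}(v_nw+w^3)$ has derivative at least $1+\gamma_{n+1}(\mu_k-\epsilon^5)>1$ on $|w|\le\epsilon^3$.

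Let $\mathcal E_k$ be the event that $|w_n|\le\epsilon^3$ whenever $t_{n_k}-1\le t_n\le(\frac12-2\epsilon^2)D_k$. Condition on the first two noise coordinates, subject to (A.11). They determine $(s_n,v_n)$.

Let $I$ be the set of $i\le n_k$ with $t_{i-1}\ge t_{n_k}-1$, and put

$$\sigma^2=\sum_{i\in I}\gamma_i^2\ge\tfrac12\gamma_{n_k},\qquad \zeta=\sigma^{-1}\sum_{i\in I}\gamma_ie_i^{(3)} .$$

Condition also on the part of the third noise coordinate that is orthogonal to $\zeta$. Then $\zeta$ is still standard normal. Increasing it by $\Delta$ increases $\gamma_ie_i^{(3)}$ by $\gamma_i^2\Delta/\sigma$ for $i\in I$.

Suppose that two values of $\zeta$, a distance $\Delta$ apart, both lead to $\mathcal E_k$. By the derivative bound, the corresponding values of $w_{n_k}$ differ by at least $\sigma\Delta$. At the end of the interval defining $\mathcal E_k$, the difference is at least

$$\sigma\Delta\exp\Big((\mu_k-\epsilon^5)\big(\tfrac12-3\epsilon^2\big)D_k-O(1)\Big)\ge\Delta\exp\Big(\big(\epsilon-O(\epsilon^2)\big)t_{n_k}-O(1)\Big),$$

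where (A.10) was used. The difference is also at most $2\epsilon^3$. So $\Delta\le2^{-k}$ for large $k$, and the conditional probability of $\mathcal E_k$ is at most $2^{-k}$.

With probability at least $1/2$, therefore, (A.11) holds as assumed and no $\mathcal E_k$ with $k>K$ occurs. Work on this event.

*Step 5. The exit stays closed.* By (A.15), the drift of $w$ points towards zero for $|w|\ge1/2$. Since the gains and $\eta_n$ are small, $|w_n|\le1$ throughout.

At stage $k$, $|w_n|$ exceeds $\epsilon^3$ at some time in the interval defining $\mathcal E_k$. In the range (A.16), the drift points away from zero for $|w|\le2\epsilon^3$. Both $\tilde w_n-w_n$ and the steps of $\tilde w_n$ are $O(e^{-5k})$ there. Hence $|w_n|\ge\epsilon^3/2$ for the rest of that range.

By (A.12) and (A.13), this remaining part contains every $n$ with $|r_n-k-\frac12|\le\epsilon^2$. Thus $q(r_n,w_n)=0$ for all $n\ge p_K$.

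As long as $|z_n|\le1/2$, the sequence $\tilde z_n$ now satisfies the recursion for $d_n$ in (A.14). The same induction gives $|\tilde z_n|\le e^{-\tilde r_n/4}$. So $|z_n|<1/2$ for all $n$, the algorithms with $f_0$ and $f$ coincide, and $z_n\to0$.

Finally, $s_n\to0$, and $\operatorname{dist}(v_n,[0,\kappa])\to0$ by (A.15). For each $\delta>0$, the drift of $w$ on $|w|\ge\delta$ eventually points towards zero with size at least $\delta^3/2$. Since $\sum\gamma_n=\infty$ and $\eta_n\to0$, it follows that $w_n\to0$. This proves (c). ∎

### Verification of Example 2

The argument is the Poisson equation method of Benveniste, Métivier and Priouret (1990).

Let $\mathcal H$ be the class of functions $H(x,\varphi)$ such that, for each $R$ and each $\theta<1$, there are $C$ and $p$ with

$$|H(x,\varphi)-H(x',\varphi')|\le C(1+|\varphi|+|\varphi'|)^p\big(|x-x'|^\theta+|\varphi-\varphi'|\big),\qquad |x|,|x'|\le R.$$

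This class contains $Q$. It is closed under sums, products and the operator $\mathcal PH(x,\varphi)=EH(x,A(x)\varphi+B(x)e_1)$.

Run two frozen copies of (5) with the same noise, from $(x,\varphi)$ and $(x',\varphi')$. After $l$ steps their $L^p$ distance is at most

$$C\lambda^l|\varphi-\varphi'|+C(1+|\varphi|)|x-x'|.$$

Put $\bar H(x)=EH(x,\bar\varphi_0(x))$. Up to a polynomial weight independent of $l$, the function $\mathcal P^lH-\bar H$ then has size $O(\lambda^l)$, Lipschitz constant $O(\lambda^l)$ in $\varphi$, and bounded $\theta$-Hölder constant in $x$. By interpolation, its Hölder constant for any smaller exponent decays geometrically. Hence $\bar H$ and

$$\hat H=\sum_{l\ge0}(\mathcal P^lH-\bar H)$$

belong to $\mathcal H$, and $\hat H-\mathcal P\hat H=H-\bar H$.

With the convention $x_{k-1}=x_k$ at the start, the first line of (ii) holds with

$$\begin{aligned}
M_{n+1}&=\hat Q(x_n,\varphi_{n+1})-\mathcal P\hat Q(x_n,\varphi_n),\\
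u_n&=\mathcal P\hat Q(x_{n-1},\varphi_n),\\
\gamma_{n+1}^{3/4}g_{n+1}&=\mathcal P\hat Q(x_n,\varphi_n)-u_n .
\end{aligned}$$

The conditional covariance of $M_{n+1}$ is $H(x_n,\varphi_n)$, where $H=\mathcal P(\hat Q\hat Q^T)-(\mathcal P\hat Q)(\mathcal P\hat Q)^T\in\mathcal H$. The second line of (ii) holds with $\Gamma=\bar H$ and

$$\begin{aligned}
M'_{n+1}&=\hat H(x_n,\varphi_{n+1})-\mathcal P\hat H(x_n,\varphi_n),\\
u'_n&=\hat H(x_{n-1},\varphi_n),\\
\gamma_{n+1}^{3/4}g'_{n+1}&=\hat H(x_n,\varphi_n)-u'_n .
\end{aligned}$$

While the estimates stay in a ball, the condition on products of $A$ bounds all moments of $\varphi_n$, and hence of $(x_n-x_{n-1})/\gamma_n$. This gives the moment bounds in (ii).

For frozen $x$, the sum of the terms $Q-f$ is a martingale plus a term bounded in $L^2$. This identifies $\bar H$ with the long-run covariance. ∎

## References

[1] Anosov, D.V. (1967). Geodesic flows on closed Riemannian manifolds of negative curvature. *Trudy Mat. Inst. Steklov.* 90.

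[2] Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM J. Control Optim.* 34, 437–472.

[3] Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1–68.

[4] Benaïm, M. (2016). On strict convergence of stochastic gradients. arXiv:1610.03278.

[5] Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Ann. Appl. Probab.* 22, 2133–2164.

[6] Benveniste, A., Métivier, M. and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations.* Springer.

[7] Berglund, N. and Gentz, B. (2002). Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probab. Theory Related Fields* 122, 341–388.

[8] Borkar, V.S. (2003). Avoidance of traps in stochastic approximation. *Systems Control Lett.* 50, 1–9.

[9] Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32, 395–427.

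[10] Hirsch, M.W. (1994). Asymptotic phase, shadowing and reaction-diffusion systems. In *Differential Equations, Dynamical Systems and Control Science*, Dekker, 87–99.

[11] Karatapanis, K. (2018). One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760.

[12] Ljung, L. (1975). On the convergence of certain recursive algorithms. Report 7505, Department of Automatic Control, Lund Institute of Technology.

[13] Milnor, J. (1985). On the concept of attractor. *Comm. Math. Phys.* 99, 177–195.

[14] Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 698–712.

[15] Pemantle, R. (1991). When are touchpoints limits for generalized Pólya urns? *Proc. Amer. Math. Soc.* 113, 235–243.

[16] Perron, O. (1930). Die Stabilitätsfrage bei Differentialgleichungen. *Math. Z.* 32, 703–728.

[17] Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

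[18] Raimond, O. and Tarrès, P. (2023). Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

[19] Rantzer, A. (2001). A dual to Lyapunov's stability theorem. *Systems Control Lett.* 42, 161–168.

[20] Sacker, R.J. and Sell, G.R. (1978). A spectral theory for linear differential systems. *J. Differential Equations* 27, 320–358.
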